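\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\kl}{D_{KL}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\N}{\mathcal{N}}

\title{Overspecified Mixture Discriminant Analysis:\\
A Short Proof from Two Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

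\begin{document}
\maketitle

\begin{abstract}
Bolatov et al.\ studied Mixture Discriminant Analysis (MDA) when each class is a single Gaussian but is modeled by an unbalanced two-component mixture with learned variance. Their main results say that population Expectation-Maximization (EM) brings the classification error to the Bayes risk exponentially fast, and that on $n$ observations $O(\log n)$ iterations leave an excess error of order $n^{-1/2}$. We give a short proof of both results. A scalar inequality for the hyperbolic tangent shows that EM contracts on every distribution with small mean and nearly identity covariance, so one deterministic argument covers the population and the sample. The classification error is then bounded by observing that MDA agrees with a linear rule outside a thin slab. No analysis of the likelihood, empirical process bound or divergence between densities is needed. The proof allows a larger set of starting points and gives explicit constants, which also correct the dependence on the starting point in the original finite-sample bound.
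\end{abstract}

\section{Introduction}

Linear discriminant analysis (LDA), which originates with \citet{fisher}, describes each class by one Gaussian. For two equally likely classes $\N(\pm\bmu,\bI)$ in $\mathbb{R}^d$, the best classifier is $\bx\mapsto\sgn(\bmu^\top\bx)$, and its error, the Bayes risk, equals $\Phi(-\|\bmu\|)$. Estimating $\bmu$ from $n$ observations adds $O(\sqrt{d/n})$ to this error.

To accommodate classes made of several clusters, Mixture Discriminant Analysis \citep{hastie} describes each class by a Gaussian mixture, fitted with the EM algorithm \citep{dempster}. The number of clusters is rarely known, so one would like to know the cost of using too many components. \citet{bolatov} addressed this question for two components of unequal weight fitted to a single Gaussian. They found that the cost is small: $O(\log(1/\epsilon))$ population iterations give excess error $\epsilon$, and $O(\log(n/d))$ sample iterations match the rate above.

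Their proof goes through the Kullback--Leibler (KL) divergence. It reduces the likelihood to a function of one variable, establishes convexity and a Polyak--\L{}ojasiewicz inequality, and bounds the population EM map from both sides. It then compares the sample map with the population map by symmetrization and Ledoux--Talagrand contraction, and returns to classification through Pinsker's inequality.

In this note we replace these steps by two observations. First, when the weights are unequal, every chord of the E-step nonlinearity that starts at argument zero has slope bounded away from one. Together with the Cauchy--Schwarz inequality, this gives contraction directly on the data. Second, the two fitted class densities can be compared one component at a time, which confines the decision boundary to a slab. The only outside results used are the classical tail bounds for the mean and covariance of a Gaussian sample.

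\paragraph{Notation.}
Vectors and matrices are set in bold, and $\|\cdot\|$ is the Euclidean norm. For symmetric matrices, $\mathbf{A}\preceq\mathbf{B}$ means that $\mathbf{B}-\mathbf{A}$ is positive semidefinite. We write $\Phi$ for the standard normal distribution function and $\E_P$ for expectation over $\bZ\sim P$.

\section{Related Work}

The usual route to finite-sample guarantees for EM is due to \citet{balakrishnan}: one proves that the population map contracts and then bounds its distance from the sample map uniformly over a ball. \citet{dwivedi-a} followed this route for a mixture with weights $p\ne1/2$ and $1-p$ and known variance, fitted to one Gaussian. They obtained the contraction factor $1-(2p-1)^2/2$ and the parameter rate $\sqrt{d/n}$. \citet{dwivedi-b} treated equal weights with learned variance. \citet{weinberger} treated unequal weights at general signal strength, writing the update with a shifted hyperbolic tangent as we do.

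For classification, \citet{legg} analyzed equal weights and \citet{bolatov} unequal weights. The Polyak--\L{}ojasiewicz method of the latter paper also appears in \citet{assylbekov}, for more components with known variance. We know of no other proof of the results of \citet{bolatov}.

Pointwise bounds on the hyperbolic tangent are common in this literature. The closest to ours is in the work of \citet[Appendix~E.4]{luo} on mixed linear regression. To control sampling error, they split off the constant term $\tanh\nu$ from the update and use $|\tanh(x+\nu)-\tanh\nu|\le2|x|/(1+|\nu|)$. We use the same splitting. Their constant is below one only for $|\nu|>1$, whereas that of Lemma~\ref{lem:chord} is below one for every $\nu\ne0$, and so it supplies the contraction itself. Our factor $1-(2p-1)^2/4$ is weaker than that of \citet{dwivedi-a}, but it holds before any expectation is taken.

\section{Main results}\label{sec:results}

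We use the model of \citet{bolatov}. The label $Y$ is uniform on $\{-1,+1\}$, the features satisfy $\bX\mid Y\sim\N(Y\bmu,\bI)$, and a classifier $h$ has error $\Err[h]:=\Pr[h(\bX)\ne Y]$. For a fixed weight $p\ne1/2$, let $f(\bx;\bmm,\bth,\sigma^2)$ be the density of
\[
\mathcal{G}(\bmm,\bth,\sigma^2):=(1-p)\,\N(\bmm-\bth,\sigma^2\bI)+p\,\N(\bmm+\bth,\sigma^2\bI).
\]
The MDA classifier with parameters $(\bmm,\bth,\sigma^2)$ is
\begin{equation}\label{eq:clf}
h(\bx)=\begin{cases}
+1&\text{if }f(\bx;\bmm,\bth,\sigma^2)>f(\bx;-\bmm,\bth,\sigma^2),\\
-1&\text{otherwise.}
\end{cases}
\end{equation}
The pair $(\bth,\sigma^2)$ is learned by fitting $\mathcal{G}(\bzero,\bth,\sigma^2)$ to the residuals with EM; the recursion is \eqref{eq:em} below.

At the population level the residuals have law $\N(\bzero,\bI)$. We call the iterates $(\bth_t,\sigma_t^2)$, and $h_t$ is the classifier with parameters $(\bmu,\bth_t,\sigma_t^2)$.

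Given independent copies $(\bX_i,Y_i)_{i=1}^n$ of $(\bX,Y)$, put $\hat\bmu:=\frac1n\sum_iY_i\bX_i$. The residuals available in practice are $\bZ_i=Y_i\bX_i-\hat\bmu$ (\emph{empirical centering}), while the original analysis uses $\bZ_i=Y_i\bX_i-\bmu$ (\emph{exact centering}). We cover both. In either case we call the iterates $(\hat\bth_t,\hat\sigma_t^2)$, with $\hat\bth_0=\bth_0$, and $\hat h_t$ is the classifier with parameters $(\hat\bmu,\hat\bth_t,\hat\sigma_t^2)$. Throughout,
\[
b:=2p-1,\qquad \gamma:=\frac{b^2}{108},\qquad R:=\frac{|b|\sqrt{2d}}{3}.
\]

\begin{theorem}\label{thm:pop}
If $\|\bth_0\|\le R$, then for every $T\ge0$,
\[
\Err[h_T]\le\Phi(-\|\bmu\|)+\|\bth_0\|e^{-\gamma T}.
\]
\end{theorem}

A finite sample adds one term to this bound.

\begin{theorem}\label{thm:sample}
Let $\delta\in(0,1)$, and let $n$ be large enough that
\begin{equation}\label{eq:r}
r:=\frac{\sqrt d+\sqrt{2\log(3/\delta)}}{\sqrt n}\le\frac\gamma3.
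\end{equation}
With probability at least $1-\delta$, simultaneously for all $\|\bth_0\|\le R$ and all $T\ge0$,
\[
\Err[\hat h_T]\le\Phi(-\|\bmu\|)+\|\bth_0\|e^{-\gamma T}+Kr,
\]
where $K=1$ for empirical centering and $K=1+108/|b|$ for exact centering.
\end{theorem}

\paragraph{Recovering the original statements.}
Theorems~1 and~2 of \citet{bolatov} assume that
\[
\|\bth_0\|<\min\left[\sqrt{d\cdot\frac{2+q-\sqrt{8q+q^2}}{2}},\ \frac1{\sqrt2+\frac1{\sqrt2d}}\right],\qquad q:=1-\frac{b^2}{2}.
\]
This implies $\|\bth_0\|<\min(R,1)$, because $q\ge1/2$ gives
\[
\frac{2+q-\sqrt{8q+q^2}}{2}=\frac{b^2}{2+q+\sqrt{8q+q^2}}\le\frac{2b^2}{9}.
\]
Theorem~\ref{thm:pop} therefore gives excess error at most $\epsilon$ for $T\ge\gamma^{-1}\log(1/\epsilon)$, which is their Theorem~1.

Write $L:=\log(1/\delta)$. Their Theorem~2 fixes $\delta$ and $\alpha\in(0,1/2)$, assumes $n\succsim L^{1/(2\alpha)}$, and asserts that with probability at least $1-\delta$,
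\begin{equation}\label{eq:orig}
\Err[\hat h_T]\le\Phi(-\|\bmu\|)+c_1\|\bth_0\|\sqrt{L/n}\qquad\text{for }T\ge c_2\log(n/L).
\end{equation}
We have $r=A\sqrt{L/n}$ with $A:=(\sqrt d+\sqrt{2\log(3/\delta)})/\sqrt L$. So for $\bth_0\ne\bzero$, Theorem~\ref{thm:sample} gives \eqref{eq:orig} with
\[
c_1=1+\frac{KA}{\|\bth_0\|},\qquad c_2=\frac1{2\gamma},\qquad\text{whenever }n\ge\Big(\frac{3A}{\gamma}\Big)^2L.
\]
None of these constants depends on $\bmu$ or $n$. They can be taken uniform over $\delta\le1/e$, where $A\le4\sqrt d$ and $L\le L^{1/(2\alpha)}$. Taking $T\ge c_2\log(n/d)$ instead gives the rate $O(\sqrt{d/n})$ announced in their introduction, with a constant free of $d$.

The constants in \eqref{eq:orig} need a comment. \citet{bolatov} call them universal, but those produced by their proof depend on $p$, $d$ and $\bth_0$. Dependence on $\bth_0$ cannot be avoided: with a fixed $c_1$ and a fixed $n$, the bound \eqref{eq:orig} is false at and near $\bth_0=\bzero$, since the error from estimating $\bmu$ does not vanish there. Theorem~\ref{thm:sample} is the form that remains valid at every starting point in the ball. Appendix~\ref{app:const} proves this failure. It also shows that \eqref{eq:orig} holds with $c_1=1$ for every $\bth_0\neq\bzero$ in the original range, if the dependence on the parameters is placed in the sample size instead.

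\medskip
Section~\ref{sec:em} bounds the EM iterates, and Section~\ref{sec:proofs} converts this into a bound on the classification error. These two sections contain the entire proof of Theorems~\ref{thm:pop} and~\ref{thm:sample}.

\section{Convergence of the EM iterates}\label{sec:em}

Let $P$ be any distribution on $\mathbb{R}^d$ with finite second moments, and fit $\mathcal{G}(\bzero,\bth,\sigma^2)$ to it. Label the two components by the signs $\pm1$. Under the current parameters, the posterior mean of the label of $\bZ$ is $t_p(\bth_t^\top\bZ/\sigma_t^2)$, where
\[
t_p(x):=\frac{pe^x-(1-p)e^{-x}}{pe^x+(1-p)e^{-x}}.
\]
Up to a constant, the expected complete-data log-likelihood is therefore
\[
-\frac d2\log\sigma^2-\frac1{2\sigma^2}\Big(\E_P\|\bZ\|^2-2\bth^\top\E_P\big[t_p(\bth_t^\top\bZ/\sigma_t^2)\bZ\big]+\|\bth\|^2\Big).
\]
Maximizing over $\bth$ and then over $\sigma^2$ gives the EM recursion
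\begin{equation}\label{eq:em}
\bth_{t+1}=\E_P\left[t_p\left(\frac{\bth_t^\top\bZ}{\sigma_t^2}\right)\bZ\right],\qquad
\sigma_t^2=\frac{\E_P\|\bZ\|^2-\|\bth_t\|^2}{d}.
\end{equation}
As in \citet{bolatov}, the second formula also sets the initial variance. Population EM is the case $P=\N(\bzero,\bI)$. Sample EM is the case where $P$ is the empirical distribution of $\bZ_1,\dots,\bZ_n$.

\subsection{Deterministic Analysis}

For $0<p<1$ the largest slope of $t_p$ equals one, so a Lipschitz bound gives no contraction. Chords from the point $(0,t_p(0))=(0,b)$ do better.

\begin{lemma}\label{lem:chord}
For all $x\in\mathbb{R}$, we have $|t_p(x)-b|\le(1-b^2/4)\,|x|$.
\end{lemma}

\begin{proof}
If $|b|=1$, then $t_p\equiv b$. Otherwise $y:=t_p(x)=\tanh(x+\artanh b)$. Let $U$ be uniform between $b$ and $y$, so that
\[
\E U^2=\frac{y^2+yb+b^2}{3}=\frac{(y+b/2)^2}{3}+\frac{b^2}{4}\ge\frac{b^2}{4}.
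\]
Since $\artanh'(u)=1/(1-u^2)$, Jensen's inequality gives
\[
|x|=|\artanh y-\artanh b|=|y-b|\,\E\frac1{1-U^2}\ge\frac{|y-b|}{1-\E U^2}\ge\frac{|y-b|}{1-b^2/4}.\qedhere
\]
\end{proof}

Because this bound is pointwise, we need to know only two moments of $P$.

\begin{lemma}\label{lem:em}
Suppose that
\begin{equation}\label{eq:moments}
\|\E_P\bZ\|\le\gamma/3,\qquad(1-\gamma)\bI\preceq\E_P[\bZ\bZ^\top]\preceq(1+\gamma)\bI.
\end{equation}
If $\|\bth_0\|\le R$, then for all $t\ge0$ the iterates \eqref{eq:em} satisfy $\|\bth_t\|\le R$, $\sigma_t^2\ge3/4$, and
\[
\|\bth_t\|\le\|\bth_0\|e^{-\gamma t}+\frac{|b|}{\gamma}\,\|\E_P\bZ\|.
\]
\end{lemma}

\begin{proof}
Note that $b^2/4=27\gamma$ and $R^2/d=24\gamma$. Suppose that $\|\bth_t\|\le R$. Then $\sigma_t^2\ge1-25\gamma\ge3/4$. For every unit vector $\bv$, Lemma~\ref{lem:chord} and the Cauchy--Schwarz inequality give
\begin{align*}
\bv^\top(\bth_{t+1}-b\E_P\bZ)
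&=\E_P\Big[\big(t_p(\bth_t^\top\bZ/\sigma_t^2)-b\big)\,\bv^\top\bZ\Big]
\le\frac{1-27\gamma}{\sigma_t^2}\,\E_P\big[|\bth_t^\top\bZ|\,|\bv^\top\bZ|\big]\\
&\le\frac{(1-27\gamma)(1+\gamma)}{1-25\gamma}\,\|\bth_t\|.
\end{align*}
Since $(1-27\gamma)(1+\gamma)\le1-26\gamma\le(1-25\gamma)(1-\gamma)$, it follows that
\begin{equation}\label{eq:step}
\|\bth_{t+1}\|\le(1-\gamma)\|\bth_t\|+|b|\,\|\E_P\bZ\|.
\end{equation}
The last term is at most $|b|\gamma/3\le\gamma R$, so $\|\bth_{t+1}\|\le R$. By induction \eqref{eq:step} holds for all $t$, and summing a geometric series finishes the proof.
\end{proof}

\subsection{Finite-Sample Analysis}

It remains to check \eqref{eq:moments} for a Gaussian sample. Let an $n\times d$ matrix $\bG$, with $n\ge d$, and a vector $\mathbf{g}\in\mathbb{R}^d$ each have independent $\N(0,1)$ entries. Write $s_{\max}$ and $s_{\min}$ for the extreme singular values. For $s\ge0$, each of the inequalities
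\begin{equation}\label{eq:gauss}
s_{\max}(\bG)\le\sqrt n+\sqrt d+s,\qquad s_{\min}(\bG)\ge\sqrt n-\sqrt d-s,\qquad\|\mathbf{g}\|\le\sqrt d+s
\end{equation}
fails with probability at most $e^{-s^2/2}$. The first two bounds are Theorem~II.13 of \citet{davidson}; see also \citet[Theorem~6.1]{wainwright}. The third is Gaussian concentration for the norm \citep[Theorem~5.6]{boucheron}.

\begin{lemma}\label{lem:sample}
Assume \eqref{eq:r}. With probability at least $1-\delta$, we have $\|\hat\bmu-\bmu\|\le r$, and the empirical distribution of the residuals satisfies \eqref{eq:moments} for both centerings.
\end{lemma}

\begin{proof}
Apply \eqref{eq:gauss} with $s=\sqrt{2\log(3/\delta)}$ to the matrix $\bG$ with rows $(Y_i\bX_i-\bmu)^\top$ and to $\mathbf{g}=\sqrt n(\hat\bmu-\bmu)$. With probability at least $1-\delta$, we have $\|\hat\bmu-\bmu\|\le r\le\gamma/3$, and the eigenvalues of $\mathbf{S}:=\bG^\top\bG/n$ lie in $[(1-r)^2,(1+r)^2]$.

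With exact centering, the two moments in \eqref{eq:moments} are $\hat\bmu-\bmu$ and $\mathbf{S}$. With empirical centering they are $\bzero$ and $\mathbf{S}-(\hat\bmu-\bmu)(\hat\bmu-\bmu)^\top$. In both cases the eigenvalues lie in $[(1-r)^2-r^2,(1+r)^2]\subset[1-3r,1+3r]$, and $3r\le\gamma$.
\end{proof}

\section{Proof of Main Results}\label{sec:proofs}

The last ingredient bounds the error of an arbitrary MDA classifier. The variance plays no role in it.

\begin{lemma}\label{lem:slab}
For all $\bmm,\bth\in\mathbb{R}^d$ and $\sigma^2>0$, the classifier \eqref{eq:clf} satisfies
\[
\Err[h]\le\Phi(-\|\bmu\|)+\|\bth\|+\|\bmm-\bmu\|.
\]
\end{lemma}

\begin{proof}
The function $\Phi$ is $\frac12$-Lipschitz. If $\bmm=\bzero$, then $h$ is constant and $\Err[h]=\Phi(0)\le\Phi(-\|\bmu\|)+\|\bmu\|$. Otherwise put $\bu:=\bmm/\|\bmm\|$. For either choice of sign, the components centered at $\bmm\pm\bth$ and $-\bmm\pm\bth$ have the same weight, and $\bx$ is closer to the first center exactly when $\bu^\top(\bx\mp\bth)>0$. If $|\bu^\top\bx|>\|\bth\|$, both comparisons favor the same class. Hence
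\begin{equation}\label{eq:slab}
h(\bx)=\sgn(\bu^\top\bx)\qquad\text{whenever }|\bu^\top\bx|>\|\bth\|.
\end{equation}
An error thus requires $Y\bu^\top\bX\le\|\bth\|$. Now $Y\bu^\top\bX\sim\N(\bu^\top\bmu,1)$, and
\[
\bu^\top\bmu\ge\|\bmm\|-\|\bmm-\bmu\|\ge\|\bmu\|-2\|\bmm-\bmu\|.
\]
Therefore $\Err[h]\le\Phi\big(-\|\bmu\|+\|\bth\|+2\|\bmm-\bmu\|\big)$, and the Lipschitz bound gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pop}}

The distribution $P=\N(\bzero,\bI)$ satisfies \eqref{eq:moments} and has mean zero. Lemma~\ref{lem:em} gives $\|\bth_T\|\le\|\bth_0\|e^{-\gamma T}$. Apply Lemma~\ref{lem:slab} with $\bmm=\bmu$.\qed

\subsection{Proof of Theorem~\ref{thm:sample}}

Work on the event of Lemma~\ref{lem:sample}, which does not depend on $\bth_0$ or $T$. The mean of the residuals is zero with empirical centering and has norm at most $r$ with exact centering. As $|b|/\gamma=108/|b|$, Lemma~\ref{lem:em} gives in both cases
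\begin{equation}\label{eq:thetahat}
\|\hat\bth_T\|\le\|\bth_0\|e^{-\gamma T}+(K-1)r.
\end{equation}
Apply Lemma~\ref{lem:slab} with $\bmm=\hat\bmu$, using $\|\hat\bmu-\bmu\|\le r$.\qed

\section{Conclusion}

The guarantees for unbalanced overspecified MDA follow from a chord inequality for the hyperbolic tangent and a comparison of distances to the component centers. The contraction of EM uses only the first two moments of the data, so the sample iteration never has to be compared with the population iteration. In particular, Lemma~\ref{lem:em} applies unchanged to non-Gaussian or dependent observations whose empirical moments satisfy \eqref{eq:moments}. Unequal weights are essential to the argument, since the factor in Lemma~\ref{lem:chord} equals one at $p=1/2$. We have not optimized the numerical constants.

\appendix

\section{Supplementary Proofs}

Nothing in this appendix is used in the proofs of Theorems~\ref{thm:pop} and~\ref{thm:sample}.

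\subsection{The constant $c_1$ in the original bound}\label{app:const}

If $\bmu=\bzero$, every classifier attains the Bayes risk, so assume $\bmu\ne\bzero$. Since $\Err[h]=\frac12(1-\E[Yh(\bX)])$ and $\E[Y\mid\bX]=\tanh(\bmu^\top\bX)$, we have the standard identity
\begin{equation}\label{eq:excess}
\Err[h]-\Phi(-\|\bmu\|)=\E\big[|\tanh(\bmu^\top\bX)|\;\mathbb{I}\{h(\bX)\ne\sgn(\bmu^\top\bX)\}\big].
\end{equation}

\paragraph{The bound \eqref{eq:orig} cannot be uniform near $\bth_0=\bzero$.}
Let $d\ge2$, and fix $n$, $\delta$ and $c_1$. Since $|t_p|\le1$, we have $\|\hat\bth_T\|\le D:=\frac1n\sum_i\|\bZ_i\|$ for all $T\ge1$, whatever the starting point and the centering. Almost surely $\hat\bmu$ is not parallel to $\bmu$, so the open set
\[
\{\bx:\ \hat\bmu^\top\bx>D\|\hat\bmu\|,\ \bmu^\top\bx<0\}
\]
is nonempty. By \eqref{eq:slab}, $\hat h_T=+1$ on this set. By \eqref{eq:excess}, the excess error is then at least an almost surely positive random variable $W$ that depends on neither $\bth_0$ nor $T$. The probability that $W\le c_1\|\bth_0\|\sqrt{L/n}$ is zero at $\bth_0=\bzero$ and tends to zero as $\bth_0\to\bzero$. Thus $\bth_0=\bzero$ must be excluded from \eqref{eq:orig}, and either $c_1$ or the required sample size must depend on $\bth_0$.

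\paragraph{One can take $c_1=1$ for larger samples.}
Let $0<\|\bth_0\|\le\min(R,1)$, $T\ge(2\gamma)^{-1}\log(n/L)$ and $r\le\min(\gamma/3,\|\bmu\|/2)$. Condition on a sample in the event of Lemma~\ref{lem:sample}. Since $e^{-\gamma T}\le\sqrt{L/n}\le r$, the bound \eqref{eq:thetahat} gives $\|\hat\bth_T\|\le Kr$.

Write $\hat\bmu=a\bv+\bw$, where $\bv:=\bmu/\|\bmu\|$ and $\bw\perp\bv$. Then $a\ge\|\bmu\|/2$, $\|\bw\|\le r$ and $\|\hat\bmu\|\le3\|\bmu\|/2$. By \eqref{eq:slab}, $\hat h_T(\bX)\ne\sgn(\bv^\top\bX)$ forces $a|\bv^\top\bX|\le|\bw^\top\bX|+\|\hat\bmu\|Kr$, and hence
\[
|\bv^\top\bX|\le B:=\frac{2|\bw^\top\bX|}{\|\bmu\|}+3Kr.
\]
The variable $\bv^\top\bX$ has density at most $1/2$ and is independent of $\bw^\top\bX\sim\N(0,\|\bw\|^2)$. Using $|\tanh x|\le|x|$ in \eqref{eq:excess}, we obtain
\[
\Err[\hat h_T]-\Phi(-\|\bmu\|)\le\frac{\|\bmu\|}{2}\E B^2\le Cr^2=\frac{CA^2L}{n},\qquad C:=\frac4{\|\bmu\|}+9K^2\|\bmu\|.
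\]
This is at most $\|\bth_0\|\sqrt{L/n}$ once $n\ge C^2A^4L/\|\bth_0\|^2$. So \eqref{eq:orig} holds with $c_1=1$ for $n\ge C'L$, where for $\delta\le1/e$ the constant $C'$ depends only on $p$, $d$, $\|\bmu\|$ and $\|\bth_0\|$.

\subsection{Convergence in KL distance}

The KL rates that serve as intermediate results in \citet{bolatov} also follow from Lemma~\ref{lem:em}. Under its hypotheses, put $\tau:=\E_P\|\bZ\|^2/d$. Convexity of the divergence in its second argument and $\log x\le x-1$ give
\begin{align*}
\kl\big[\N(\bzero,\bI)\,\|\,\mathcal{G}(\bzero,\bth_t,\sigma_t^2)\big]
&\le\frac d2\Big(\log\sigma_t^2+\frac1{\sigma_t^2}-1\Big)+\frac{\|\bth_t\|^2}{2\sigma_t^2}\\
&\le\frac{d(1-\sigma_t^2)^2+\|\bth_t\|^2}{2\sigma_t^2}\le\|\bth_t\|^2+2d(1-\tau)^2.
\end{align*}
The last step uses $1-\sigma_t^2=(1-\tau)+\|\bth_t\|^2/d$, together with $\|\bth_t\|^2/d\le2/9$ and $\sigma_t^2\ge3/4$.

At the population level $\tau=1$, so the divergence after $T$ steps is at most $\|\bth_0\|^2e^{-2\gamma T}$. For a sample with exact centering, $nd\tau\sim\chi^2_{nd}$, and $\Pr[|\tau-1|\ge s]\le2e^{-nds^2/8}$ for $s\in(0,1)$ \citep[Example~2.11]{wainwright}. Assume \eqref{eq:r}, take $s=2r/\sqrt d$, and use \eqref{eq:thetahat}. With probability at least $1-2\delta$, the divergence is at most
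\[
\big(\|\bth_0\|e^{-\gamma T}+(K-1)r\big)^2+8r^2.
\]
For fixed $p$ and $\|\bth_0\|\le\min(R,1)$, this is $O\big((d+\log(1/\delta))/n\big)$ as soon as $T\ge(2\gamma)^{-1}\log(n/L)$.

\end{document}
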